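# Unblocking in Advance: A Near-Optimal Interior Point Warmstart for Subgaussian Changes of the Right-Hand Side and Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an interior point method is restarted on a modified problem, its first Newton step is often blocked. We show that, for random changes of the right-hand side and linear cost of a convex quadratic program in $n$ variables, blocking can be prevented before the change is known. Changes are measured in a gauge attached to a duality gap $\Gamma$. No feasible point of the original problem with gap at most $\Gamma$ can absorb a change of size greater than 1 in one Newton modification step, even if the point is chosen with hindsight. Given a well-centered feasible iterate with gap $\Gamma$ and samples from a subgaussian law, such as any centered Gaussian, we compute a single starting point. Its full step restores feasibility, with gap at most $6\Gamma$ and probability at least $1-p$, whenever the root mean square size of the change is at most $c_0/\log(n/p)$. The constant $c_0$ depends only on the subgaussian constant, and not on conditioning, degeneracy or the dimension of the perturbation. The logarithm is necessary, whereas points on the central path can lose a factor of order $n$. The starting point is found with $\tilde O(\sqrt n)$ factorizations of the usual augmented system, each followed by polylogarithmically many backsolves.

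**Key words.** interior point methods, warmstart, quadratic programming, sensitivity analysis, linear decision rules

**AMS subject classifications.** 90C51, 90C20, 90C31, 90C15

## 1. Introduction

Interior point methods (IPMs) are frequently applied to many problems that differ only in their data. The usual way to reuse earlier work is to save an iterate and restart from it. The Newton step that should repair the new infeasibilities then tends to leave the positive orthant, so that little of it can be taken. This is known as *blocking*.

Gondzio and Grothey [10] observed that blocking is typically caused by a few components. They proposed to treat the starting point as a free parameter and to adjust it using the sensitivity of the Newton step. Their existence result covers sufficiently mild blocking, and their implemented procedure is a heuristic. They also point out that complete sensitivity information, which takes $n$ backsolves, is too expensive. This leaves two questions. How much can the best starting point absorb, and can such a point be found from a few backsolves at a time?

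We answer both questions, up to logarithmic factors, for subgaussian changes of the right-hand side and the linear cost, with the constraint matrix and Hessian fixed. For a given duality gap there is a natural limit on what one Newton step can absorb. In linear programming it is expressed by second differences of the optimal value. We prove that one starting point, fixed in advance, comes within a factor $O(\log n)$ of this limit in root mean square. After the change is revealed, one backsolve then gives a well-centered feasible point of the modified problem with high probability, however many constraints change their status.

The point is chosen so that no component of the Newton step, relative to the current value of that component, fluctuates much more than the average one. We reach it by adjusting the complementarity products according to sampled sensitivities. The number of factorizations carries the same power of $n$ as the standard bound for a single coldstart.

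Section 2 fixes the notation. Section 3 reviews earlier approaches and defines the limit against which we compare. Section 4 develops the technique and proves the main result, Theorem 3. Section 5 shows that the result is sharp, and section 6 concludes.

## 2. Notation and background

The *original problem* is

$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

where $x\in\mathbb R^n$, $Q$ is positive semidefinite and $A$ has full row rank. A change $\delta=(\delta_b,\delta_c)$ gives the *modified problem*, with data $b+\delta_b$ and $c+\delta_c$. Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Define

$$\mathcal F(\delta)=\{(x,z):Ax=b+\delta_b,\ z=c+\delta_c+Qx-A^Ty\text{ for some }y\},$$

$$\mathcal G(\delta)=\{(u,v):Au=\delta_b,\ v=\delta_c+Qu-A^Ty\text{ for some }y\}.$$

The nonnegative elements of $\mathcal F(\delta)$ are the primal-dual feasible points, and their duality gap is $x^Tz$. The neighborhood $N_{-\infty}(\gamma)$ consists of the positive feasible points with $x_iz_i\ge\gamma x^Tz/n$ for all $i$.

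On $\mathcal G(0)$ we have $u^Tv=u^TQu\ge0$. Hence any two points of the same $\mathcal F(\delta)$, or of the same $\mathcal G(\delta)$, satisfy

$$(x-x')^T(z-z')\ge0. \tag{2}$$

For a positive diagonal matrix $D$, the *response* to $\delta$ is the unique $(u,v)\in\mathcal G(\delta)$ with $v=-Du$. It is linear in $\delta$ and is obtained from

$$\begin{bmatrix}-Q-D&A^T\\A&0\end{bmatrix}\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}\delta_c\\\delta_b\end{bmatrix}. \tag{3}$$

We count factorizations of matrices of this form and backsolves with them, in exact arithmetic.

A *starting point* is any pair $(\hat x,\hat z)>0$. Its *Newton modification step* [19] removes the primal and dual infeasibilities and has zero right-hand side in the linearized complementarity equations. The full step lands at the unique point with

$$(x^+,z^+)\in\mathcal F(\delta),\qquad x^+/\hat x+z^+/\hat z=2e. \tag{4}$$

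We say that the starting point *absorbs* $\delta$ if $(x^+,z^+)\ge0$. Two real numbers with sum 2 have product at most 1, so the second equation in (4) always gives

$$(x^+)^Tz^+\le\hat x^T\hat z. \tag{5}$$

We assume that an iterate $(x^0,z^0)\in N_{-\infty}(1/2)$ of the original problem is available, and we write

$$\Gamma=(x^0)^Tz^0=n\mu .$$

A random change $\delta$ with finite second moments is *$\psi$-subgaussian*, where $\psi\ge1$, if every linear functional $\ell$ satisfies

$$\mathbb E\exp\ell(\delta)\le\exp\big(\psi^2\,\mathbb E[\ell(\delta)^2]/2\big).$$

Chernoff's bound then gives

$$\mathbb P\big(|\ell(\delta)|>t\psi(\mathbb E[\ell(\delta)^2])^{1/2}\big)\le2\exp(-t^2/2). \tag{6}$$

Every centered Gaussian law has $\psi=1$, whatever its covariance. So does a vector whose entries are independent and uniform on symmetric intervals.

## 3. Warmstart strategies and their limit

Earlier work relevant to our result falls into four groups.

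(i) *Saved iterates.* Gondzio [8] restarts from a well-centered point that is not yet optimal. Yildirim and Todd [18] characterize the changes that a given iterate absorbs in one step. Sufficient conditions involving condition numbers or projection norms are derived in [19, 9]. These results analyze the iterate that the IPM happens to produce.

(ii) *Relaxations and shifts.* Benson and Shanno [2] use an exact penalty. Skajaa, Andersen and Ye [16] mix the old solution with the coldstart point, and Chen, Goulart and Jones [6] smooth it. Feasibility is regained over the subsequent iterations.

(iii) *Affine decision rules.* The landing point (4) is affine in $\delta$, so it is a decision rule in the sense of [1]. Against worst-case right-hand sides such rules can lose polynomial factors [3]. Better bounds are known when the constraint matrix is random [7], and the loss on a given instance can be bounded a posteriori [14]. Here the matrices are arbitrary and the bound is a priori.

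(iv) *Oblivious routing.* Independent random demands admit an $O(\log^2n)$-competitive oblivious routing even in directed networks [12]. In undirected networks a single choice of resistances makes electrical routing $O(\log n)$-competitive [11]. Our result is of a similar kind, but requires no network structure.

We now define the limit. Let $\mathcal A_\Gamma$ be the set of changes $\delta$ for which there are nonnegative points $(x_\pm,z_\pm)\in\mathcal F(\pm\delta)$ whose midpoint $(\bar x,\bar z)\in\mathcal F(0)$ satisfies $\bar x^T\bar z\le\Gamma$. By (2) the gap is a convex function on $\mathcal F(0)$. Thus $\mathcal A_\Gamma$ is convex and symmetric, and it contains 0. We measure changes by its gauge

$$\|\delta\|_\Gamma=\inf\{t>0:\delta/t\in\mathcal A_\Gamma\}\in[0,\infty].$$

**Lemma 1.** *Let a starting point with $\hat x^T\hat z\le\Gamma$ absorb $\delta$. If it is feasible for the original problem, or if it also absorbs $-\delta$, then $\|\delta\|_\Gamma\le1$.*

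*Proof.* A feasible starting point lands at $(\hat x(e+a),\hat z(e-a))$, with $a$ linear in $\delta$. This is nonnegative exactly when $\|a\|_\infty\le1$, so $-\delta$ is absorbed in both cases. The midpoint of the two landing points is the landing point for the zero change, and (5) bounds its gap by $\Gamma$. ∎

Taking convex combinations with an optimal solution of (1) shows that $\|\delta\|_\Gamma\le C\|\delta\|_{C\Gamma}$ for $C\ge1$. A constant factor in the gap therefore moves the limit by at most that factor.

For linear programs the primal and dual points can be chosen separately, and $\bar x^T\bar z=c^T\bar x-b^T\bar y$. Write $\operatorname{opt}(b,c)$ for the optimal value. Then $\delta\in\mathcal A_\Gamma$ exactly when the following four values are finite and

$$\frac{\operatorname{opt}(b+\delta_b,c)+\operatorname{opt}(b-\delta_b,c)}2-\frac{\operatorname{opt}(b,c+\delta_c)+\operatorname{opt}(b,c-\delta_c)}2\le\Gamma. \tag{7}$$

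The gauge is used only in the analysis. Our algorithm never evaluates it.

## 4. Unblocking by balancing sensitivities

### 4.1. Sensitivity analysis

We need two estimates, both consequences of (2). The first compares a response with the gauge of the change.

**Lemma 2.** *Let $(x,z)\in\mathcal F(0)$ be positive and let $\|\delta\|_\Gamma<\infty$. Let $(u,v)$ be the response to $\delta$ for any scaling $D$, and put $M=\max\{\|u/x\|_\infty,\|v/z\|_\infty\}$. Then*

$$u^TDu\le\Gamma\|\delta\|_\Gamma^2+(x^Tz+\Gamma)\,M\,\|\delta\|_\Gamma. \tag{8}$$

*Proof.* Suppose first that $\delta\in\mathcal A_\Gamma$. Let $(\bar x,\bar z)$ be the midpoint and $(\bar u,\bar v)$ half the difference of the points $(x_\pm,z_\pm)$. Then $(\bar u,\bar v)\in\mathcal G(\delta)$, $|\bar u|\le\bar x$ and $|\bar v|\le\bar z$.

Applying (2) in $\mathcal F(0)$ gives $x^T\bar z+z^T\bar x\le x^Tz+\Gamma$. Applying it in $\mathcal G(\delta)$ gives

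$$u^TDu=-u^Tv\le\bar u^T\bar v-u^T\bar v-v^T\bar u\le\Gamma+M(x^T\bar z+z^T\bar x)\le\Gamma+M(x^Tz+\Gamma).$$

In general, apply this to $\delta/t$ with $t>\|\delta\|_\Gamma$, multiply by $t^2$, and let $t\downarrow\|\delta\|_\Gamma$. ∎

The left side of (8) is quadratic in the response, while the right side is linear in its largest relative component. Suppose that $\|\delta\|_\Gamma\le1$, the gap is at least $\Gamma$, and $D$ is close to $\operatorname{diag}(z/x)$. Then $M$ can be large only if the largest components are far above the weighted average. This agrees with the observation in [10] that serious blocking involves few components, and it suggests that we should equalize them.

For a random change $\delta$ define the *sensitivities*

$$V_i(D)=\mathbb E\,[D_{ii}u_i^2],\qquad V(D)=\sum_iV_i(D).$$

The second estimate describes their dependence on the scaling.

**Lemma 3.** *For scalings $D$ and $D'$ put $S_i=|(D'_{ii}/D_{ii})^{1/4}-(D_{ii}/D'_{ii})^{1/4}|$. Then*

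$$\sum_i\Big(\sqrt{V_i(D')}-\sqrt{V_i(D)}\Big)^2\le(1+\|S\|_\infty)^2\sum_iS_i^2V_i(D), \tag{9}$$

$$V(D')\ge V(D)\big/(2+\|S\|_\infty^2)^2. \tag{10}$$

*Proof.* Let $u,u'$ be the two responses, and put $w=D^{1/2}u$ and $w'=D'^{1/2}u'$. By (2), $(u-u')^T(D'u'-Du)\ge0$, which is

$$\|w\|^2+\|w'\|^2\le\sum_i(2+S_i^2)w_iw_i'. \tag{11}$$

Taking expectations and using the Cauchy–Schwarz inequality gives $V(D)\le(2+\|S\|_\infty^2)\sqrt{V(D)V(D')}$. This proves (10).

We can also write (11) as

$$\|w'-w\|^2\le\sum_iS_i^2w_i^2+\sum_iS_i^2w_i(w_i'-w_i).$$

With $H^2=\mathbb E\|w'-w\|^2$ and $P^2=\sum_iS_i^2V_i(D)$, it follows that $H^2\le P^2+\|S\|_\infty PH$. Hence $H\le(1+\|S\|_\infty)P$. By the triangle inequality in $L^2$, the left side of (9) is at most $H^2$. ∎

### 4.2. Balanced points do not block

We call $(x,z,D)$ *balanced* if $(x,z)\in\mathcal F(0)$ is positive and, for all $i$,

$$x_iz_i\ge\tfrac25\mu,\qquad 3\Gamma\le x^Tz\le4\Gamma, \tag{12a}$$

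$$|\ln(D_{ii}x_i/z_i)|\le1, \tag{12b}$$

$$\frac{V_i(D)}{x_iz_i}\le2\,\frac{V(D)}{x^Tz}. \tag{12c}$$

These conditions are unaffected when $\delta$ is multiplied by a constant. The associated starting point is

$$\hat x=\tfrac12(x+D^{-1}z),\qquad\hat z=D\hat x. \tag{13}$$

It need not be feasible for the original problem. For this point, the second equation in (4) reads $Dx^++z^+=Dx+z$. The Newton modification step therefore lands at $(x+u,z+v)$, where $(u,v)$ is the response for $D$. By (12a) and (12b),

$$\hat x^T\hat z\le\cosh^2(1/2)\,x^Tz\le6\Gamma.$$

**Theorem 1.** *Let $\delta$ be $\psi$-subgaussian, let $(x,z,D)$ be balanced, and let $0<p\le1/3$. Suppose that*

$$\sigma:=\big(\mathbb E\|\delta\|_\Gamma^2\big)^{1/2}\le\frac1{34\,\psi^2\ln(2n/p)}.$$

*Then, with probability at least $1-p$, the full Newton modification step from (13) lands in $N_{-\infty}(1/30)$ of the modified problem, with gap at most $6\Gamma$.*

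*Proof.* Put

$$a_i=u_i\sqrt{D_{ii}/(x_iz_i)},\qquad\rho^2=\max_i\mathbb Ea_i^2=\max_i\frac{V_i(D)}{x_iz_i},\qquad K=\psi\sqrt{2\ln(2n/p)}\ge1.$$

By (12b), the quantity $M$ of Lemma 2 satisfies $M\le\exp(1/2)\|a\|_\infty\le\frac53\|a\|_\infty$.

Each $a_i$ is linear in $\delta$, so (6) gives $\mathbb P(\|a\|_\infty>t\psi\rho)\le\min\{1,2n\exp(-t^2/2)\}$. Evaluating this bound at $t=K/\psi$, and also integrating it, we obtain

$$\mathbb P(\|a\|_\infty>K\rho)\le p,\qquad\mathbb E\|a\|_\infty^2\le2\psi^2\rho^2(\ln(2n)+1)\le K^2\rho^2 .$$

Now take expectations in (8) and divide by $x^Tz\ge3\Gamma$. With (12c) and the Cauchy–Schwarz inequality,

$$\frac{\rho^2}2\le\frac{V(D)}{x^Tz}\le\frac{\sigma^2}3+\frac{20}9K\rho\sigma .$$

If $\rho>5K\sigma$, the right side is at most $(\frac1{75}+\frac49)\rho^2<\rho^2/2$, a contradiction. So $\rho\le5K\sigma$, and with probability at least $1-p$

$$M\le\tfrac{25}3K^2\sigma=\tfrac{50}3\psi^2\ln(2n/p)\,\sigma<\tfrac12 .$$

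Since $u_iv_i\le0$, each product $(x_i+u_i)(z_i+v_i)$ then lies between $\frac12x_iz_i$ and $\frac32x_iz_i$. The landing point is positive, its products are at least $\mu/5$, and their sum is at most $6n\mu$. ∎

### 4.3. Implementation

To find a balanced point we maintain, approximately, the equations

$$x_iz_i=x_i^0z_i^0+\kappa V_i(D),\qquad i=1,\dots,n, \tag{14}$$

while the parameter $\kappa$ grows. Each product is thus raised in proportion to its sensitivity. When the gap has tripled, the added terms make up most of it, and (12c) follows.

We work with square roots of the products, as in target-following methods [13]. With the usual scaling $D_{ii}=z_i/x_i$, Lemma 3 would give a Lipschitz constant of about 1 for the resulting fixed point map. We obtain a contraction by using instead

$$D_{ii}(x,z)=(z_i/x_i)^{1-\varepsilon}(z_i^0/x_i^0)^{\varepsilon}. \tag{15}$$

Two devices are adapted from work on weighted central paths based on leverage scores [15, 5]. One is the perturbation of an exponent by about $1/\log n$. The other is the use of an exponential potential to follow weights that are known only through random estimates.

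The parameters are

$$\varepsilon=\frac1{\ln(200n^2)},\quad\tau=\frac\varepsilon{10},\quad\lambda=\frac{\ln(18n)}\tau,\quad\eta=\frac\varepsilon{160\lambda},\quad\nu=\frac{\varepsilon\eta}{32\sqrt n}.$$

Note that $\varepsilon<0.19$ and $\nu\le\eta\le\varepsilon/100$. To *estimate* the sensitivities means to factorize (3), solve it for $N$ fresh samples of $\delta$, and let $\tilde V_i$ be the sample mean of $D_{ii}u_i^2$.

---

**Algorithm: Balancing**

1. Set $(x,z)=(x^0,z^0)$ and estimate the sensitivities for $D(x,z)$. If all estimates vanish, return $(x^0,z^0)$. Otherwise set $\kappa=\mu/(2\lambda\sum_i\tilde V_i)$.
2. Set $D=D(x,z)$. If $x^Tz\ge3\Gamma$, return the starting point (13).
3. Estimate the sensitivities for $D$, and compute
$$r_i=\sqrt{x_iz_i/\mu},\qquad\tilde f_i=\frac12\ln\frac{x_i^0z_i^0+\kappa\tilde V_i}{x_iz_i},\qquad\tilde g_i=\frac{\sinh(\lambda\tilde f_i)}{r_i}.$$
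4. Let $s=\eta\tilde g/\|\tilde g\|$, or $s=0$ if $\tilde g=0$. Find $(\Delta x,\Delta z)\in\mathcal G(0)$ with $z\,\Delta x+x\,\Delta z=2\mu\,r\,s$.
5. Replace $(x,z,\kappa)$ by $(x+\Delta x,\ z+\Delta z,\ \kappa\exp(2\nu))$ and go to step 2.

---

Step 4 is an ordinary Newton system. For the analysis, define the exact quantities

$$T_i=\sqrt{(x_i^0z_i^0+\kappa V_i(D))/\mu},\qquad f=\ln(T/r),\qquad\Phi=\sum_i\cosh(\lambda f_i).$$

We call a state $(x,z,\kappa)$ *regular* if $(x,z)\in\mathcal F(0)$ is positive, $x^Tz\le4\Gamma$ and $\Phi\le9n$. In a regular state

$$\|f\|_\infty\le\tau,\qquad T_i\ge1/\sqrt2,\qquad r_i\ge\exp(-\tau)T_i\ge1/2. \tag{16}$$

We call an estimate *accurate* if $|\tilde V_i-V_i(D)|\le\eta V_i(D)$ for all $i$.

**Lemma 4.** *From a regular state, steps 4 and 5 with any $\|s\|\le\eta$ change each $x_i$ and $z_i$ by a relative amount of at most $4\eta$. They change $f$ by*

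$$\phi=(\zeta-s)/r+d,\qquad\text{where }\|\zeta\|\le(1-\varepsilon/2)\eta\text{ and }\|d\|_\infty\le\nu .$$

*Proof.* Let $\alpha=\Delta x/x$ and $\beta=\Delta z/z$. Then $r\alpha+r\beta=2s$, and $(r\alpha)^T(r\beta)\ge0$ by (2). Consequently

$$\|r\alpha\|,\ \|r\beta\|,\ \|r(\beta-\alpha)\|\le2\eta,\qquad\|\alpha\|_\infty,\ \|\beta\|_\infty,\ \|\beta-\alpha\|_\infty\le4\eta .$$

Primes will denote values after $(x,z)$ is updated and before $\kappa$ is.

We have $\ln(r'/r)=\frac12\ln(e+\alpha)+\frac12\ln(e+\beta)$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$\|r\ln(r'/r)-s\|\le\tfrac12\|r(\alpha^2+\beta^2)\|\le8\eta^2. \tag{17}$$

By (15), $D'_{ii}/D_{ii}=((1+\beta_i)/(1+\alpha_i))^{1-\varepsilon}$. Since $\sinh((1-\varepsilon)t)\le(1-\varepsilon)\sinh t$ for $t\ge0$, the numbers $S_i$ of Lemma 3 satisfy

$$S_i\le(1-\varepsilon)\frac{|\sqrt{1+\beta_i}-\sqrt{1+\alpha_i}|}{((1+\alpha_i)(1+\beta_i))^{1/4}}\le\frac{(1-\varepsilon)|\beta_i-\alpha_i|}{2(1-4\eta)}\le3\eta .$$

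Now $T_i$ is a 1-Lipschitz function of $\sqrt{\kappa V_i/\mu}$, and $\sqrt{\kappa V_i(D)/\mu}\le T_i\le\exp(\tau)r_i$. Hence (9) gives

$$\|T'-T\|\le\frac{(1+3\eta)(1-\varepsilon)\exp(\tau)}{1-4\eta}\,\eta\le\exp(-\varepsilon+\tau+8\eta)\,\eta\le\eta .$$

In particular $|T_i'/T_i-1|\le2\eta$. Using also $r_i/T_i\le\exp(\tau)$, we get

$$\|r\ln(T'/T)\|\le\exp(\tau)(1+2\eta)\|T'-T\|\le\exp(-0.7\varepsilon)\,\eta\le(1-0.65\varepsilon)\eta. \tag{18}$$

Put $\zeta=r\ln(T'/T)-(r\ln(r'/r)-s)$, so that $f'-f=(\zeta-s)/r$. The bound on $\zeta$ follows from (17), (18) and $8\eta\le0.08\varepsilon$. Finally, the update of $\kappa$ multiplies each $T_i'$ by a factor in $[1,\exp\nu]$, which accounts for $d$. ∎

**Lemma 5.** *An iteration that begins in a regular state with $x^Tz<3\Gamma$ and uses an accurate estimate ends in a regular state.*

*Proof.* By Lemma 4 the new point is positive and has gap at most $3(1+4\eta)^2\Gamma\le4\Gamma$. It remains to bound the new potential $\Phi^+$.

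Put $g=\sinh(\lambda f)/r$ and $R=\|\cosh(\lambda f)/r\|$. From $|\sinh t|\ge\cosh t-1$, $r_i\ge1/2$ and $\|r\|\le2\sqrt n$ we obtain

$$\|g\|\ge R-2\sqrt n,\qquad\Phi\le2\sqrt n\,R,\qquad\cosh(\lambda f_i)/r_i^2\le2R. \tag{19}$$

For $|t|\le1$, the addition formulas give

$$|\sinh(a+t)-\sinh a|\le2|t|\cosh a,\qquad\cosh(a+t)\le\cosh a+t\sinh a+t^2\cosh a .$$

Accuracy implies $\|\tilde f-f\|_\infty\le\eta$, so $\|\tilde g-g\|\le2\lambda\eta R$. Therefore

$$g^Ts\ge\eta\|g\|-2\eta\|\tilde g-g\|\ge\eta\|g\|-4\lambda\eta^2R .$$

The change $\phi$ of Lemma 4 satisfies $\lambda\|\phi\|_\infty\le5\lambda\eta\le1$. Since $\|\zeta-s\|\le2\eta$, (19) gives

$$\sum_i\phi_i^2\cosh(\lambda f_i)\le16\eta^2R+2\nu^2\Phi .$$

Combining these estimates, and using $2\lambda\nu\le1$, we find

$$
\begin{aligned}
(\Phi^+-\Phi)/\lambda&\le g^T\zeta-g^Ts+\nu\Phi+16\lambda\eta^2R+2\lambda\nu^2\Phi\\
&\le-\tfrac12\varepsilon\eta\|g\|+20\lambda\eta^2R+2\nu\Phi\\
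&\le-\tfrac12\varepsilon\eta(R-2\sqrt n)+\tfrac18\varepsilon\eta R+\tfrac18\varepsilon\eta R\\
&=\varepsilon\eta(\sqrt n-R/4).
\end{aligned}
$$

If $\Phi\ge8n$, then $R\ge4\sqrt n$ by (19), and $\Phi^+\le\Phi\le9n$. Otherwise $\Phi^+\le8n+\lambda\varepsilon\eta\sqrt n\le9n$. ∎

Write $D^0=D(x^0,z^0)$.

**Theorem 2.** *Suppose that $V(D^0)>0$ and that the estimates are accurate. Then the algorithm stops at a balanced triple after at most*

$$J=\frac{\ln(5120\lambda n^3)}{2\nu}=O\big(\sqrt n\log^5(2n)\big)$$

*iterations.*

*Proof.* The initial value $\kappa_0$ satisfies $\mu/(4\lambda)\le\kappa_0V(D^0)\le\mu/\lambda$. So initially $0\le f_i\le\kappa_0V_i(D^0)/\mu\le1/\lambda$, and the state is regular. By Lemma 5 all later states are regular too.

Consider any of these states. By (2),

$$\sum_ix_i^0z_i^0\big(x_i/x_i^0+z_i/z_i^0\big)\le x^Tz+\Gamma\le5n\mu .$$

Thus the ratios $x_i/x_i^0$ and $z_i/z_i^0$ are at most $10n$. By (16) their product is at least $\exp(-2\tau)\ge1/2$. Their quotient therefore lies between $1/(200n^2)$ and $200n^2$. By (15) and the choice of $\varepsilon$, this gives (12b).

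It also places $D_{ii}/D^0_{ii}$ in the same interval. For this pair of scalings $2+\|S\|_\infty^2\le16n$, so (10) yields $V(D)\ge V(D^0)/(256n^2)$. On the other hand,

$$\kappa V(D)\le\mu\|T\|^2\le\exp(2\tau)x^Tz\le5n\mu .$$

Hence $\kappa/\kappa_0\le5120\lambda n^3$, which bounds the number of iterations by $J$.

At termination $3\Gamma\le x^Tz\le4\Gamma$ and $x_iz_i\ge\exp(-2\tau)\mu/2\ge2\mu/5$, which is (12a). Furthermore, (16) gives

$$\kappa V_i(D)\le\exp(2\tau)\,x_iz_i\le1.04\,x_iz_i,\qquad\kappa V(D)\ge\exp(-2\tau)\,x^Tz-\Gamma\ge0.62\,x^Tz .$$

These two inequalities imply (12c). ∎

We can now state the main result.

**Theorem 3.** *Let $(x^0,z^0)\in N_{-\infty}(1/2)$ be an iterate of (1) with gap $\Gamma$. Let $\delta$ be a $\psi$-subgaussian change of $(b,c)$ from which independent samples can be drawn, and let $0<p_0<1$. For a suitable sample size*

$$N=O\big(\psi^4\log^6(2n)\log(2n/p_0)\big),$$

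*the following holds with probability at least $1-p_0$.*

*(a) The algorithm uses $O(\sqrt n\log^5(2n))$ factorizations, each followed by at most $N$ backsolves. It returns a starting point with $\hat x^T\hat z\le6\Gamma$.*

*(b) Let $0<p\le1/3$ and $t>0$ be any numbers with*

$$t\,\big(\mathbb E\|\delta\|_\Gamma^2\big)^{1/2}\le\frac1{34\,\psi^2\ln(2n/p)} .$$

*Then, with probability at least $1-p$ over a fresh $\delta$, the full Newton modification step for $t\delta$ lands in $N_{-\infty}(1/30)$ of the modified problem, with gap at most $6\Gamma$.*

*All implied constants are absolute.*

*Proof.* If $V(D^0)=0$, the response vanishes almost surely. The algorithm then returns $(x^0,z^0)$, which is its own landing point.

Otherwise we use Bernstein's inequality [17, §§2.7–2.8] in the following form. Suppose that $\mathbb EY^2=1$ and $\mathbb P(|Y|>t\psi)\le2\exp(-t^2/2)$ for all $t>0$. Then the mean of $N$ independent copies of $Y^2$ differs from 1 by more than $\eta\le1$ with probability at most $2\exp(-c_1N\eta^2/\psi^4)$, where $c_1>0$ is absolute.

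Conditionally on earlier samples, $D$ is fixed and each $u_i$ is linear in $\delta$. So the inequality applies to every $i$ with $V_i(D)>0$, and the remaining components are estimated exactly. A union bound over the $n$ components and the first $\lfloor J\rfloor+2$ estimates shows that all of these are accurate with probability at least $1-p_0$.

Theorem 2 now gives (a). The resulting triple is balanced for $t\delta$ as well, so Theorem 1 gives (b). ∎

The factorization at the returned point can be computed beforehand. The work required after the change is revealed is then a single backsolve.

For linear programs the hypothesis can be stated in terms of optimal values alone.

**Corollary 1.** *Let $Q=0$, and let $\delta$ be centered Gaussian or have independent entries uniform on symmetric intervals. Suppose that, with probability at least $2/3$, the four values $\operatorname{opt}(b\pm\delta_b,c)$ and $\operatorname{opt}(b,c\pm\delta_c)$ are within $\Gamma/2$ of $\operatorname{opt}(b,c)$. Then Theorem 3(b) applies with $t=1/(120\ln(2n/p))$.*

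*Proof.* By (7), $\mathbb P(\delta\in\mathcal A_\Gamma)\ge2/3$. Both kinds of law are log-concave and have $\psi=1$. By Borell's lemma [4], if a symmetric convex set has measure at least $2/3$ under a log-concave law, then the complement of its dilate by $\theta\ge1$ has measure at most $2^{-(1+\theta)/2}$. Hence

$$\mathbb E\|\delta\|_\Gamma^2\le1+\int_1^\infty2\theta\,2^{-(1+\theta)/2}\,d\theta<3.5^2,$$

and $34\cdot3.5<120$. ∎

## 5. Sharpness of the results

All examples in this section have $Q=0$, $b=0$, $c=e$ and $\delta_c=0$. The gap of a point of $\mathcal F(0)$ is then $e^Tx$. Given a starting point, let $\bar x$ be the primal part of its landing point for the zero change. By (5),

$$e^T\bar x\le\hat x^T\hat z. \tag{20}$$

For a change $\delta$ the primal landing point is $\bar x+u$, where $u$ is the response for $D=\operatorname{diag}(\hat z/\hat x)$.

### 5.1. The logarithm is necessary

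**Proposition 1.** *Fix $C\ge1$. There are strictly feasible linear programs with arbitrarily large $n$, gaps $\Gamma$, and centered Gaussian changes with $\mathbb E\|\delta\|_\Gamma^2\le1$ such that the following holds. For $t\ge10C/\ln n$, every fixed starting point with $\hat x^T\hat z\le C\Gamma$ absorbs $t\delta$ with probability at most $1/2$.*

*Proof.* Let the columns $B_i$ of $B$ form a $\frac12$-net of the unit sphere in $\mathbb R^m$ with at most $5^m$ elements. Approximating successive remainders by multiples of columns writes any $h\in\mathbb R^m$ as $Bx$ with $x\ge0$ and $e^Tx\le2\|h\|$.

Let $A$ be block diagonal with $k=2^m$ copies of $B$, so that $n\le10^m$. Representing $-Be$ as above and adding $e$ gives a positive vector in the kernel of $B$. Together with $z=e$, this shows strict feasibility.

Let the blocks $\delta^j$ of $\delta_b$ be independent standard Gaussian vectors, and put $\Gamma=2k\sqrt m$. Then

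$$\|\delta\|_\Gamma\le\frac{\sum_j\|\delta^j\|}{k\sqrt m},$$

so $\mathbb E\|\delta\|_\Gamma^2\le1$.

If some $\bar x_i$ is negative, the claim follows from the symmetry of $\delta$. Assume therefore that $\bar x\ge0$. By (20), at least $k/2$ blocks have $\sum_i\bar x_i\le4C\sqrt m$.

In such a block the response is $u=U\delta^j$ with $BU=I$. Writing $U_i$ for the rows of $U$, we have $m=\sum_iU_iB_i\le\sum_i\|U_i\|$. Some $i$ in the block therefore has $U_i\ne0$ and $\bar x_i\le4C\|U_i\|/\sqrt m$.

Since $t\ge10C/\ln n\ge4C/m$, this component becomes negative with probability at least $\pi_m$, the probability that a standard normal variable exceeds $\sqrt m$. The blocks are independent, so $t\delta$ is absorbed with probability at most $\exp(-2^{m-1}\pi_m)$. This tends to zero, because $\pi_m$ is of order $\exp(-m/2)/\sqrt m$. ∎

### 5.2. Comparison with the central path

Take $A=(1,-1,0,\dots,0)$. By (7), $\|\delta\|_\Gamma=|\delta_b|/\Gamma$. The central point with gap $\Gamma=n\mu$ is $x=\mu e$, $z=e$, and its response is $u=\frac12\delta_b(1,-1,0,\dots,0)$. It absorbs $\delta$ only if $\|\delta\|_\Gamma\le2/n$.

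Thus no sharper analysis of central iterates could give Theorem 3. The products must be allowed to be unequal.

### 5.3. A tail condition is needed

Take $n=2m\ge4$ and $A=[\,I\ \ {-I}\,]$. Let $\delta_b$ have a single nonzero entry $\pm\Gamma$, with uniformly random position and sign. Then $\|\delta\|_\Gamma=1$.

Suppose that a fixed starting point with $\hat x^T\hat z\le C\Gamma$ absorbs $t\delta$ with probability at least $3/4$. Then $\bar x\ge0$, since a change in position $j$ affects only components $j$ and $m+j$. Moreover, both signs are absorbed in at least $m/2$ positions, and each such position requires $\bar x_j+\bar x_{m+j}\ge t\Gamma$. By (20), $t\le4C/n$.

Theorem 3 therefore cannot be extended to arbitrary laws or to worst-case changes. In particular, the tests in [2, 10] modify only about 20 randomly placed entries of a long vector. For such laws $\psi$ grows with the length of the vector, and our guarantee weakens accordingly.

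## 6. Conclusions

For subgaussian changes of $b$ and $c$, the unblocking of a warmstart can be done before the change is known. Balancing the sensitivities of the components gives a starting point whose first Newton step comes within a logarithmic factor, in root mean square, of the limit that applies even with hindsight. This factor cannot be improved in general. The construction needs only samples of the change and the linear algebra that an IPM already has.

The result concerns the step that restores feasibility and does not shorten the path following that comes after it. Our constants were chosen for ease of proof, and we have made no numerical tests. Random changes of $A$ and $Q$, for which the Newton step is no longer linear in the change, remain open.
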